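# Exact Asymptotic Costs of Interleaved Group Products and of Noiseless Pointer Jumping over Four or More Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Yishai, Shayevitz and Kim simulated binary first-order Markovian protocols at Shannon capacity by predicting the last transmission of $n$ rounds with $O(\log n)$ bits. We study this pointer jumping problem over a fixed alphabet of size $q$, with unlimited interaction and $n\to\infty$.

For $q\ge4$ there is no shortcut. At any fixed error probability below $1/2$, prediction takes $2n\log q-O(\log n)$ noiseless bits, which is asymptotically the length of the whole transcript. For $q=3$ a linear saving is possible.

When the transmission functions are multiplications in a fixed finite group $G$, prediction means computing an interleaved product. We determine its cost over a binary symmetric channel with crossover probability $0\le\varepsilon<1/2$. For vanishing error it is exactly $\log(|G|^2/m(G))/(1-h(\varepsilon))$ channel uses per round, where $m(G)$ is the largest product of the orders of two subgroups that centralize each other. Thus Shannon capacity is achievable for every group product. For pointer jumping with $q\ge4$ and vanishing error, it is not achievable at any $0<\varepsilon<1/2$, even with feedback.

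The method also gives the sharp exponential density threshold for mixing of long interleaved products in the alternating groups of degree at least seven.

## I. Introduction

Let Alice hold functions $f_1,\dots,f_n$ and Bob hold functions $g_1,\dots,g_n$, all from a $q$-element set to itself. Starting from a known symbol $B_0$, they define the first-order Markovian protocol
$$A_i=f_i(B_{i-1}),\qquad B_i=g_i(A_i).\tag{1}$$
Running it takes $2n$ symbols, or $2n\log q$ bits. We ask how much can be saved when the parties want only the last symbol $B_n$. We also ask what the task costs over a binary symmetric channel (BSC) with crossover probability $\varepsilon$ and capacity $C_\varepsilon=1-h(\varepsilon)$. Logarithms are binary and $h$ is the binary entropy function.

The question comes from interactive coding. Schulman [1] showed that every protocol can be simulated over a BSC at a positive rate. Kol and Raz [2] and Haeupler [3] studied the best rate as $\varepsilon\to0$. Ben-Yishai, Shayevitz and Kim [4] reached the rate $C_\varepsilon$ itself for all protocols (1) with $q=2$. They observed that $B_n$ can then be found with $O(\log n)$ bits, so the protocol can be cut into blocks that run in parallel. They noted that this does not extend naturally to larger alphabets or longer memory. With Oshman [5] they treated all two-state protocols and showed that the method fails for a three-state protocol.

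Related problems have been studied in communication complexity, mostly up to constant factors. Classical pointer jumping [6] has two fixed functions, a large alphabet and a limit on the number of rounds. Without that limit, Fischer, Oshman, Rosén and Roth [7] proved a lower bound of $\Omega(k\log(q/k))$ for $k$ steps. Their reduction gives $\Omega(n\log q)$ in our setting.

If the functions are multiplications in a group $G$, then $B_n$ is the *interleaved product* $f_1g_1\cdots f_ng_n$. Its complexity is $\Theta(n)$ for every fixed nonabelian group [8]. Following a question of Miles and Viola [9], Gowers and Viola [10] proved the bound $\Omega(n\log|G|)$ for $G=\mathrm{SL}(2,p)$, and Shalev [11] treated other simple groups. Derksen and Viola [12] proved a mixing theorem for all groups. It gives the lower bound $2n\log d-O(1)$, where $d$ is the least degree of a nontrivial irreducible representation.

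Here we find the exact constants. They are governed by subgroups rather than by representations. For pointer jumping with $q\ge4$, the Fourier method gives $2\log(q-1)$ bits per round and the truth is $2\log q$. For $\mathrm{SL}(2,p)$, even the largest representation gives only about $2\log p$, and the truth is about $3\log p$. Both answers follow from one single-letter converse, which applies to any protocol whose state updates are permutations.

## II. The Prediction Problem

Let $\Omega$ be the alphabet. We write $xf$ for $f(x)$, so that $B_i=B_{i-1}f_ig_i$. We use $f^j=(f_1,\dots,f_j)$ and $g_{j+1}^n=(g_{j+1},\dots,g_n)$, and write $\mathbf f,\mathbf g$ for the whole inputs.

A *scheme* of length $N$ uses the BSC $N$ times in total, and then Alice outputs a guess of $B_n$. We allow private and shared randomness. We also allow noiseless feedback, so both parties see the channel outputs $Z=(Z_1,\dots,Z_N)$. The speaker at time $t$ may depend on $Z^{t-1}$ and on the shared randomness.

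For $\varepsilon=0$ this is the usual model of communication complexity. In that case we also let a party send a symbol from an alphabet of size $r$ at a charge of $\log r$ bits, and $N$ bounds the total charge. This convention is needed only to say that running (1) costs $2n\log q$ when $q$ is not a power of two.

The *cost* of a family of protocols is the infimum of $\limsup N/n$ over sequences of schemes whose worst-case error probability tends to zero. We denote it by $c_q(\varepsilon)$ for arbitrary functions on $q$ symbols, and by $c_q^{\rm perm}(\varepsilon)$ for permutations. We denote it by $c_G(\varepsilon)$ when $\Omega=G$ is a finite group, $B_0=1$, and the functions are right multiplications. Throughout, $q$, $G$ and $\varepsilon$ are fixed, and implied constants may depend on them. By [4], $c_2(\varepsilon)=0$.

**Theorem 1.** For $q\ge4$,
$$c_q(0)=c_q^{\rm perm}(0)=2\log q.$$
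More precisely, a noiseless scheme with any fixed error probability below $1/2$ needs $2n\log q-O(\log n)$ bits, even on uniformly random permutations. For $q=3$,
$$2=c_3^{\rm perm}(0)\le c_3(0)\le3.13<2\log3.$$

For a subgroup $K\le G$, let $C_G(K)$ be its centralizer. The maximal *Chermak–Delgado measure* [13] of $G$ is
$$m(G)=\max_{K\le G}|K|\,|C_G(K)|.$$

**Theorem 2.** For every finite group $G$ and every $0\le\varepsilon<1/2$,
$$c_G(\varepsilon)=\frac1{C_\varepsilon}\log\frac{|G|^2}{m(G)}.$$
This cost is attained by deterministic schemes with three messages and no feedback, in which both parties learn the product. If $N\le(c_G(\varepsilon)-\delta)n$ for a fixed $\delta>0$, the success probability on uniform inputs is at most $1/2+2^{-\Omega(n)}$. For $\varepsilon=0$ and any fixed error probability below $1/2$, the optimal length is $n\,c_G(0)\pm O(\log n)$.

For a nonabelian simple group $m(G)=|G|$, so asymptotically nothing beats having Bob send his entire input.

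In Theorem 2 the noise costs exactly the Shannon factor $1/C_\varepsilon$. For pointer jumping it can cost more.

**Theorem 3.** Let $0<\varepsilon<1/2$. Then $c_q^{\rm perm}(\varepsilon)=c_q^{\rm perm}(0)/C_\varepsilon$ if and only if $q\le3$. For $q\ge4$,
$$c_q(\varepsilon)\ge c_q^{\rm perm}(\varepsilon)>\frac{2\log q}{C_\varepsilon}.$$

So for $q\ge4$, the channel uses that would carry the whole transcript at Shannon capacity do not suffice to find even its last symbol.

## III. Building Blocks for the Converse

Let $\mathcal A$ and $\mathcal B$ be nonempty sets of permutations of $\Omega$. In this section and the next, the functions $f_i\in\mathcal A$ and $g_i\in\mathcal B$ are independent and uniform.

### A. Coherent Rectangles

Call a nonempty rectangle $S\times T\subseteq\mathcal A\times\mathcal B$ *coherent* if there are maps $\varphi:T\to\Omega$ and $\psi:S\to\Omega$ such that
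$$\varphi(g)\,f\,g=\psi(f)\qquad\text{for all }f\in S,\ g\in T.\tag{2}$$
In words, a state known to Bob before the round becomes a state known to Alice after it. Let $m$ be the largest area $|S||T|$ of a coherent rectangle.

**Lemma 1.**

(a) For right multiplication in a group $G$, we have $m\le m(G)$.

(b) Let $\mathcal A=\mathcal B=\mathrm{Sym}(q)$. If $q=3$, then $m\le9$. If $q\ge4$, then $m=((q-1)!)^2$. In the latter case, area $m$ forces $\varphi\equiv x$, $\psi\equiv z$, $S=\{f:xf=y\}$ and $T=\{g:yg=z\}$ for some $x,y,z$.

*Proof.* (a) By (2), the element $g^{-1}(f^{-1}f')g=\psi(f)^{-1}\psi(f')$ does not depend on $g\in T$. Hence $f^{-1}f'$ commutes with $g'g^{-1}$ for all $f,f'\in S$ and $g,g'\in T$. Fix $f\in S$ and $g\in T$, and let $K$ be generated by $f^{-1}S$. Then $Tg^{-1}\subseteq C_G(K)$, so $|S||T|\le m(G)$.

(b) Let $k=|\varphi(T)|$ and $l=|\psi(S)|$, and rewrite (2) as $\varphi(g)f=\psi(f)g^{-1}$. The value $\psi(f)$ determines $f$ on the $k$ points of $\varphi(T)$, so $|S|\le l\,(q-k)!$. Likewise $\varphi(g)$ determines $g^{-1}$ on $\psi(S)$, so $|T|\le k\,(q-l)!$. Therefore
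$$|S||T|\le k\,(q-k)!\cdot l\,(q-l)!.\tag{3}$$
For $q=3$, each of the two factors is at most $3$.

For $q\ge4$ and $k\ge2$ we have $k\,(q-k)!<(q-1)!$. This follows from $q-1>2$ when $k=2$, and from $(q-1)(q-2)>q$ when $k\ge3$. So the area is at most $((q-1)!)^2$, and equality requires $k=l=1$. In that case $xf=zg^{-1}$ is one symbol $y$ for all $f\in S$ and $g\in T$. This gives the stated rectangles, which are coherent. ∎

### B. Nearly Independent Pairs

For $\varphi:\mathcal B\to\Omega$ and $\psi:\mathcal A\to\Omega$, let
$$R_{\varphi,\psi}=\{(f,g):\varphi(g)fg=\psi(f)\}.$$
Every nonempty rectangle inside this set is coherent. Hence an independent pair with values in it has entropy at most $\log m$. We need a stable version of this fact. Put $\omega(u)=u\log(2+1/u)$ and $\omega(0)=0$. This function is concave and increasing.

**Lemma 2.** There is a constant $\kappa_0$, depending only on $\mathcal A$ and $\mathcal B$, such that every random pair $(f,g)$ with values in some $R_{\varphi,\psi}$ satisfies
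$$H(f,g)\le\log m+\kappa_0\,\omega\big(I(f;g)\big).$$

*Proof.* There are finitely many sets $R=R_{\varphi,\psi}$, so fix one. Let $\mu,\nu$ be the marginals and let $I=I(f;g)$. Since $I\ge-\log(\mu\times\nu)(R)$,
$$\mu(f)\nu(g)\le1-2^{-I}\le I\qquad\text{for all }(f,g)\notin R.\tag{4}$$

We may assume $H(f,g)\ge\log m$. If $I=0$, the pair is then uniform on a rectangle of area $m$ inside $R$. By compactness there is $I_0>0$ with the following property. Whenever $I\le I_0$ and $H(f,g)\ge\log m$, some rectangle $S\times T\subseteq R$ of area $m$ has $\mu\ge1/(2m)$ at every point of $S$ and $\nu\ge1/(2m)$ at every point of $T$.

Suppose $I\le I_0$. By maximality of $m$, every $f\notin S$ has some $g\in T$ with $(f,g)\notin R$. Then (4) gives $\mu(f)\le2mI$. Similarly $\nu(g)\le2mI$ for $g\notin T$. So the pair lies outside $S\times T$ with probability $\eta=O(I)$, and
$$H(f,g)\le\log m+h(\eta)+\eta\log(|\mathcal A||\mathcal B|)=\log m+O(\omega(I)).$$
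For $I>I_0$ the claim holds once $\kappa_0$ is large enough. ∎

### C. Hybrid Guesses

Since the input distribution is fixed, we may fix all the coins of a scheme without reducing its average success probability. The probability of any output prefix, given the inputs, is then a function of $\mathbf f$ times a function of $\mathbf g$. Hence
$$\mathbf f\text{ and }\mathbf g\text{ are independent given }Z^t,\text{ for every }t.\tag{5}$$

We reveal Alice's functions from the beginning and Bob's from the end. This order of conditioning is familiar from direct sum arguments for information complexity [14]. For $0\le j\le n$, let
$$W_j=(Z,f^j,g_{j+1}^n),$$
and let $\hat B_j=\hat B_j(W_j)$ be a most likely value of $B_j$ given $W_j$. If the scheme succeeds, then all these guesses are likely to fit together, with no loss from a union bound.

**Lemma 3.** If Alice outputs $B_n$ with probability $p$, then the event
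$$\mathcal E=\{\hat B_{j-1}f_jg_j=\hat B_j\text{ for all }1\le j\le n\}$$
has probability at least $2p-1$.

*Proof.* Let $\chi_j$ be the indicator of the $j$-th condition, and put
$$e_j=\big(\Pr(B_j=\hat B_j\mid W_j)-\tfrac12\big)_+.$$
Then $e_0=1/2$. Also $\mathbb E e_n\ge p-1/2$, because Alice's output is a function of $W_n$.

The pairs $(W_j,g_j)$ and $(W_{j-1},f_j)$ contain the same information. By (5), given $W_{j-1}$, the function $f_j$ is independent of $\mathbf g$. It is therefore conditionally independent of every function of $(Z,f^{j-1},\mathbf g)$. Both $B_{j-1}$ and $\chi_1\cdots\chi_{j-1}$ are such functions.

Any value other than the chosen most likely one has conditional probability at most $1/2$. So for every $x$,
$$\Pr(B_{j-1}=x\mid W_{j-1},f_j)\le\tfrac12+e_{j-1}\mathbf 1\{x=\hat B_{j-1}\}.$$
Take $x=\hat B_j(f_jg_j)^{-1}$ and average given $W_j$. This yields $e_j\le\mathbb E[e_{j-1}\chi_j\mid W_j]$.

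We claim that $e_j\le\frac12\mathbb E[\chi_1\cdots\chi_j\mid W_j]$. This holds for $j=0$. If it holds for $j-1$, the independence above gives
$$e_{j-1}\le\tfrac12\mathbb E[\chi_1\cdots\chi_{j-1}\mid W_{j-1},f_j].$$
Since $\chi_j$ and $W_j$ are functions of $(W_{j-1},f_j)$, the claim follows for $j$. Taking expectations at $j=n$ proves the lemma. ∎

## IV. A Single-Letter Converse

Put $\lambda=\log\frac{1-\varepsilon}{\varepsilon}$ for $\varepsilon>0$, and $\lambda=0$ for $\varepsilon=0$.

**Proposition 1.** There is a constant $\kappa$, depending only on $\mathcal A$ and $\mathcal B$, such that the following holds for all $\Delta>0$. If a scheme of length $N$ succeeds with probability at least $(1+2^{-\Delta})/2$, then
$$NC_\varepsilon+\lambda\sqrt{N\Delta}\ \ge\ n\log\frac{|\mathcal A||\mathcal B|}{m}-\kappa\Delta\log\Big(2+\frac n\Delta\Big).\tag{6}$$

*Proof.* We use a change of measure, in the manner of Tyagi and Watanabe [15]. Let $P$ be the law of $(\mathbf f,\mathbf g,Z)$ and let $Q=P(\cdot\mid\mathcal E)$. Lemma 3 gives $D(Q\|P)\le\Delta$. All entropies and mutual informations in this proof are taken under $Q$. The inputs are uniform under $P$ and satisfy (5), so
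$$H(\mathbf f,\mathbf g)\ge n\log(|\mathcal A||\mathcal B|)-\Delta,\qquad I(\mathbf f;\mathbf g\mid Z)\le\Delta.\tag{7}$$

*The remaining uncertainty about the inputs.* Let $V_j=(Z,f^{j-1},g_{j+1}^n)$. Two applications of the chain rule give
$$I(\mathbf f;\mathbf g\mid Z)=\sum_{i,j}I(f_i;g_j\mid Z,f^{i-1},g_{j+1}^n).$$
Keeping only the terms with $i=j$, we get $\sum_jI(f_j;g_j\mid V_j)\le\Delta$.

Once $V_j$ is fixed, $\hat B_{j-1}$ is a function $\varphi$ of $g_j$, and $\hat B_j$ is a function $\psi$ of $f_j$. Under $Q$ the pair $(f_j,g_j)$ thus lies in $R_{\varphi,\psi}$. Lemma 2 and Jensen's inequality give
$$\sum_jH(f_j,g_j\mid V_j)\le n\log m+\kappa_0\,n\,\omega(\Delta/n).$$
On the other hand,
$$H(f_j,g_j\mid V_j)\ge H(f_j\mid Z,f^{j-1},\mathbf g)+H(g_j\mid Z,\mathbf f,g_{j+1}^n).$$
Summed over $j$, the right side equals $H(\mathbf f,\mathbf g\mid Z)-I(\mathbf f;\mathbf g\mid Z)$. Together with (7), this shows
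$$I(\mathbf f,\mathbf g;Z)\ge n\log\frac{|\mathcal A||\mathcal B|}{m}-2\Delta-\kappa_0\Delta\log\Big(2+\frac n\Delta\Big).\tag{8}$$

*The information carried by the channel.* If $\varepsilon=0$, then $Z$ takes at most $2^N$ values, so the left side of (8) is at most $N$.

If $\varepsilon>0$, let $F$ be the number of flipped bits. Then
$$-\log P(Z\mid\mathbf f,\mathbf g)=Nh(\varepsilon)+\lambda(F-N\varepsilon).$$
The flips are independent under $P$, so the divergences of their $N$ marginals sum to at most $\Delta$. The Pinsker and Cauchy–Schwarz inequalities give $|\mathbb E_QF-N\varepsilon|\le\sqrt{N\Delta}$. Hence
$$H(Z\mid\mathbf f,\mathbf g)\ge\mathbb E_Q[-\log P(Z\mid\mathbf f,\mathbf g)]-\Delta\ge Nh(\varepsilon)-\lambda\sqrt{N\Delta}-\Delta.$$
Since $H(Z)\le N$, the left side of (8) is at most $NC_\varepsilon+\lambda\sqrt{N\Delta}+\Delta$.

In both cases (6) follows with $\kappa=\kappa_0+3$. ∎

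Together with Lemma 1, this proves all the lower bounds in Theorems 1 and 2. For a fixed error probability below $1/2$, take $\Delta$ constant. For the exponential statement, take $\Delta=\gamma n$ with $\gamma$ small in terms of $\delta$. For $q=3$ we obtain
$$c_3^{\rm perm}(\varepsilon)\ge\frac{\log(36/9)}{C_\varepsilon}=\frac2{C_\varepsilon}.\tag{9}$$

## V. Prediction Schemes

For $q\ge4$, the upper bound in Theorem 1 is met by running the protocol. The remaining upper bounds use two schemes.

### A. First Scheme: Passing Cosets

The Chermak–Delgado theorem states that the maximum defining $m(G)$ is attained by an abelian characteristic subgroup $K$; see [13] and [16, Sec. 1G]. We use only that $K$ is normal. Let $K'=C_G(K)$, and fix representatives for the right cosets of $K$ and of $K'$. Put $u_0=1$ and define recursively
$$u_{i-1}f_i=a_iv_i,\qquad v_ig_i=b_iu_i.$$
Here $a_i\in K'$ and $b_i\in K$, while $v_i$ and $u_i$ are coset representatives for $K'$ and $K$ respectively. Every $a_i$ commutes with every $b_j$, so
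$$f_1g_1\cdots f_ng_n=a_1b_1\cdots a_nb_n\,u_n=(a_1\cdots a_n)(b_1\cdots b_n)\,u_n.\tag{10}$$
The scheme has three steps.

1. Bob sends the cosets $Kg_1,\dots,Kg_n$.
2. Since $K$ is normal, $v_i$ and $Kg_i$ determine $u_i$. Alice can therefore compute all the $u_i$, $v_i$ and $a_i$. She sends $v_1,\dots,v_n$ and the product $a_1\cdots a_n$.
3. Bob computes the $b_i$ and $u_n$, evaluates (10), and returns the result.

This takes $n\log([G:K][G:K'])+O(1)=n\log(|G|^2/m(G))+O(1)$ bits. Over the BSC, send each message of linear length with a capacity achieving code, and repeat each message of bounded length $\lceil\sqrt n\rceil$ times. This completes the proof of Theorem 2.

For $G=\mathbb Z_2$ the scheme reduces to the parity computation of [4]. For $G=\mathrm{Sym}(3)$ we have $m(G)=9$, and the product determines the pointer. With (9), this gives $c_3^{\rm perm}(\varepsilon)=2/C_\varepsilon$ for all $0\le\varepsilon<1/2$. The equalities in Theorem 3 follow.

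### B. Second Scheme: Arbitrary Ternary Functions

We now prove $c_3(0)\le3.13$. As in [4], the parties first exchange the position and value of the last constant function. They replace it and all earlier functions by the identity, and start from that value.

Every function is now a permutation or a *fold*, meaning a function whose image is a pair of symbols. A fold collapses exactly one of the three pairs. The parties exchange their numbers of folds, and we write the total as $2pn$. So far they have used $O(\log n)$ bits.

Permutations have the form $x\mapsto\pm x+c$ modulo $3$. A run of $r$ permutations at known positions can be composed with $r+2\log3$ bits. The parties announce the signs, and then each announces its own contribution to the additive constant.

*Case 1: $p\le1/25$.* The parties announce the positions and tables of all folds, and compose the at most $2pn+1$ runs of permutations. The total is at most
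$$2n\big(1+h(p)+5p\log3\big)+O(\log n)\le3.12\,n+O(\log n).$$

*Case 2: $p>1/25$.* We use the variable-length partition of [4], with folds in place of constant functions. After the initial run of permutations, cut the sequence into blocks. Each block has a *head* of $\ell=\lceil n^{2/3}\rceil$ functions that begins with a fold, followed by the run of permutations up to the next fold. Pad the last head with identities if needed. There are $O(n^{1/3})$ blocks, so the partition is agreed on with $o(n)$ bits. The runs outside the heads are composed as above.

The heads are processed in parallel, and all are initially *active*. At step $t<\ell$, the owner of the $t$-th function of an active head knows the image of its first $t$ functions, which is a pair. This pair must be passed to the other party.

Suppose a party is to receive $a$ pairs, and $b$ of the functions it will apply to them are folds. Exactly $3^{a-b}2^b$ vectors of pairs cause no collapse. The receiver announces $b$. Using shared randomness, the sender replies with a random hash of the vector, of length $\lceil\log(3^{a-b}2^b)+2\log n\rceil$. If a collapse-free vector matches the hash, the receiver accepts it. A false match has probability at most $n^{-2}$, so with probability $1-o(1)$ none ever occurs.

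If no vector matches, the true vector is sent in full and the receiver names the last head that collapses. That head and all earlier heads become inactive. This happens $O(n^{1/3})$ times and costs $O(n^{1/3})$ bits each time.

At the end, the final pairs of the active heads are sent in full. In an active head, every function after the first maps a known pair onto a known pair, and either preserves or reverses its order. The table of the first function and one parity bit from each party thus determine the composition of the head. The last inactive head, if there is one, composes to a constant and is sent in full with $O(\ell)$ bits. These data determine $B_n$.

Apart from $o(n)$ bits in total, each permutation costs at most $\log3$ bits and each fold at most one bit. The total is at most
$$2n\big((1-p)\log3+p\big)+o(n)\le3.13\,n+o(n).$$
This completes the proof of Theorem 1.

## VI. Shannon Capacity is Not Achievable for Four or More Symbols

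We prove the strict inequality in Theorem 3. The idea is that a nearly optimal scheme must make the state before a round almost certain before it reveals anything about that round. Over a noisy channel this takes many channel uses. A telescoping identity shows that only a bounded number are available per round.

Fix $q\ge4$ and $0<\varepsilon<1/2$, and suppose $c_q^{\rm perm}(\varepsilon)\le2\log q/C_\varepsilon$. Then there are deterministic schemes with $n\to\infty$, with $NC_\varepsilon\le(2\log q+o(1))n$, and with error probability $o(1)$ on uniform permutations.

Let $J$ be uniform on $\{2,\dots,n\}$ and independent of everything else. Set
$$U=(J,f^{J-1},g_{J+1}^n),\qquad(x,f,g)=(B_{J-1},f_J,g_J).$$
Let $\pi_t$ be the conditional law of $(x,f,g)$ given $(U,Z^t)$. The sequence $\pi_0,\dots,\pi_N$ is a martingale. The law $\pi_0$ is uniform, because $g_{J-1}$ is not part of $U$.

By (5), every $\pi_t$ lies in the compact set $\mathcal P$ of laws under which $f$ is independent of $(x,g)$. Given the inputs and the past, each channel output has probability between $\varepsilon$ and $1-\varepsilon$. Hence, with $\Lambda=(1-\varepsilon)/\varepsilon$,
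$$\pi_{t+1}\ge\pi_t/\Lambda\quad\text{pointwise}.\tag{11}$$
Such limits on the speed of a posterior go back to Burnashev [17].

*Step 1: a telescoping identity.* Put $\alpha_t(j)=H(B_j\mid Z^t,f^j,g_{j+1}^n)$. By (5), adding $f_j$ to the conditioning does not change $\alpha_t(j-1)$. Since $f_jg_j$ is a bijection, $\alpha_t(j-1)=H(B_j\mid Z^t,f^j,g_j^n)$. Therefore
$$\alpha_t(j)-\alpha_t(j-1)=I(B_j;g_j\mid Z^t,f^j,g_{j+1}^n)\ge0.\tag{12}$$
Define the continuous function $\iota(\pi)=I_\pi(xfg;g\mid f)$. Averaging (12) over $j$ gives $\mathbb E\,\iota(\pi_t)\le(\log q)/(n-1)$. Since $N=O(n)$, there is a constant $M$ such that, for all our schemes,
$$\sum_{t=0}^N\mathbb E\,\iota(\pi_t)\le M.\tag{13}$$

*Step 2: the final posterior.* By (12) and Fano's inequality, $\alpha_N(j)\le\alpha_N(n)=o(1)$ for all $j$. So
$$\mathbb E\big[H_{\pi_N}(x\mid g)+H_{\pi_N}(xfg\mid f)\big]=o(1).\tag{14}$$
The chain rule, (5) and the bound $I(\mathbf f,\mathbf g;Z)\le NC_\varepsilon$ give
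$$\mathbb E\big[H_{\pi_N}(f)+H_{\pi_N}(g)\big]\ge\frac{H(\mathbf f,\mathbf g\mid Z)-2\log q!}{n-1}\ge2\log(q-1)!-o(1).\tag{15}$$

Pass to a subsequence along which $\pi_N$ converges in distribution to a random $\pi\in\mathcal P$. By (14), almost surely $x$ is a function of $g$ and $xfg$ is a function of $f$ under $\pi$. So the support of $(f,g)$ is a coherent rectangle. By (15) and Lemma 1(b), $\pi$ is almost surely the uniform law conditioned on one value of the triple $(x,xf,xfg)$.

Let $\mathcal V$ be the linear space of real functions of $(x,f,g)$ that depend only on this triple. Let $r(\pi)=\min_u\pi(x\ne u)$. We have shown that $r(\pi_N)$ and $\operatorname{dist}(\pi_N,\mathcal V)$ tend to zero in mean. The distance to a subspace is convex, so Doob's maximal inequality gives
$$\max_{0\le t\le N}\operatorname{dist}(\pi_t,\mathcal V)\to0\quad\text{in probability}.\tag{16}$$

*Step 3: the posteriors while the state is uncertain.* Let $\pi\in\mathcal P\cap\mathcal V$ with $r(\pi)>0$, and write
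$$\pi(x,f,g)=\mu(f)\,\nu(x,g)=\Phi(x,xf,xfg).$$
Two distinct values $u,u'$ of $x$ have positive probability. Using each in turn, we see that $\mu(f)$ is a function of $uf$ alone, and also a function of $u'f$ alone. The pair $(uf,u'f)$ ranges over all pairs of distinct symbols and $q\ge3$, so $\mu$ is constant.

It follows that for each $x$ and every $y$, the value $\nu(x,g)$ is a function of $yg$ alone. By the same argument it does not depend on $g$. Thus $x,f,g$ are independent, $f$ and $g$ are uniform, and $\iota(\pi)=\log q-H_\pi(x)$. If also $r(\pi)\le1/2$, then
$$\iota(\pi)\ge\gamma:=\log q-1-\tfrac12\log(q-1)>0.$$

*Step 4: counting channel uses.* Fix an integer $L>4M/\gamma$, and let
$$\mathcal K=\{\pi\in\mathcal P:\Lambda^{-L}/2\le r(\pi)\le1/2\}.$$
By Step 3 and compactness, there is $\delta>0$ such that $\iota\ge\gamma/2$ at every point of $\mathcal K$ within distance $\delta$ of $\mathcal V$.

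With probability $1-o(1)$ there is a first time $\tau\le N$ at which $r(\pi_\tau)<\Lambda^{-L}/2$. By (11), $r(\pi_{t+1})\ge r(\pi_t)/\Lambda$. Also $r(\pi_0)=1-1/q>1/2$. Hence $\tau>L$, and the posteriors $\pi_{\tau-L},\dots,\pi_{\tau-1}$ all lie in $\mathcal K$.

By (16), with probability $1-o(1)$ each of these $L$ posteriors has $\iota\ge\gamma/2$. The sum in (13) is then at least $(1-o(1))L\gamma/2$, which exceeds $M$ for large $n$. This contradiction proves Theorem 3. ∎

## VII. Extensions to Higher Order Models and to Mixing

### A. Binary Protocols with Longer Memory

Let each transmitted bit depend on the last two bits of the transcript, as in [5, Example 1]. The shortcut of [4] then disappears entirely.

**Corollary 1.** For these protocols, computing the last two bits with any fixed error probability below $1/2$ requires $2n-O(\log n)$ noiseless bits.

*Proof.* Consider the protocols
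$$A_i=A_{i-1}+a_i(B_{i-1}),\qquad B_i=B_{i-1}+b_i(A_i)\pmod 2,$$
where $a_i$ and $b_i$ range over the four functions from a bit to a bit. Each step permutes the four states $(A,B)$, so Proposition 1 applies with $|\mathcal A|=|\mathcal B|=4$.

In a coherent rectangle write $\varphi(b)=(u_b,v_b)$ and $\psi(a)=(u'_a,v'_a)$. Then (2) reads
$$a(v_b)=u'_a+u_b,\qquad b(u'_a)=v'_a+v_b.$$
Suppose $v_b$ takes $k$ values and $u'_a$ takes $l$ values. Then $u'_a$ determines $a$ at $k$ points, and $v_b$ determines $b$ at $l$ points. So $|S||T|\le l2^{2-k}\cdot k2^{2-l}=4$, and the cost is at least $\log(16/4)=2$ bits per round. ∎

### B. The Mixing Threshold in Alternating Groups

Let $G=\mathrm{Alt}(q)$, and let $\mathbf f,\mathbf g$ be independent and uniform on sets $\mathcal X,\mathcal Y\subseteq G^n$. For $q\ge7$, the theorem of [12] shows that the interleaved product is nearly uniform when the product of the two densities is much larger than $(q-1)^{-2n}$. The example $\mathcal X=\mathcal Y=\mathrm{Alt}(q-1)^n$ shows that mixing can fail at $q^{-2n}$. This example marks the true threshold.

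**Theorem 4.** Fix $q\ge7$ and a real number $1\le q'<q$. If $|\mathcal X||\mathcal Y|\ge(|G|/q')^{2n}$, then $f_1g_1\cdots f_ng_n$ is within $2^{-\Omega(n)}$ of uniform on $G$ in total variation.

*Proof.* Put $m_*=(|G|/q)^2$ and fix $m_*<m'<(|G|/q')^2$. All representations are unitary and act on row vectors.

*Step 1: in every nontrivial transitive action of $G$, coherent rectangles have area at most $m_*$.* Coherence passes to quotient actions, so we may assume that the action is primitive.

Suppose first that its permutation representation contains an irreducible $\sigma$ of degree $d\ge q$. By transitivity, the basis vectors project onto $\sigma$ with a common nonzero norm. After normalizing, (2) gives unit vectors with $\varphi(g)\sigma(fg)=\psi(f)$ on $S\times T$. Extend $\varphi$ and $\psi$ by zero, and let $\alpha,\beta$ be the densities of $S,T$. Averaging over $G\times G$,
$$\alpha\beta=\sum_{i,j,k}\mathbb E_g\big[\varphi_i(g)\sigma_{jk}(g)\big]\,\mathbb E_f\big[\sigma_{ij}(f)\overline{\psi_k(f)}\big]\le\sqrt{\beta/d}\,\sqrt{\alpha/d}.$$
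The inequality follows from Cauchy–Schwarz and Schur orthogonality, as in [12]. So $\alpha\beta\le q^{-2}$.

Otherwise every nontrivial constituent has degree below $q$. For $q\ge7$ the only such irreducible representation is the standard one, of degree $q-1$; see [18] for $q\ge9$ and [19] for $q=7,8$. A point stabilizer of the action then fixes a nonzero vector of the standard representation, so it is intransitive on the $q$ letters. Being maximal, it is the stabilizer of a subset and has exactly two orbits. By Frobenius reciprocity the standard representation occurs once. The action thus has degree $q$ and is the natural one.

The count (3) now applies with $(q-k)!$ replaced by $\max\{1,(q-k)!/2\}$, the order of the pointwise stabilizer of $k$ letters. It gives area at most $((q-1)!/2)^2=m_*$.

*Step 2: a one-round norm bound.* Fix a nontrivial irreducible representation $\rho$. For laws $\mu,\nu$ on $G$ and $0\le\theta\le1/4$, let $M_\theta(\mu,\nu)$ be the block matrix whose $(g,f)$ block is
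$$\big(\mu(f)\nu(g)\big)^{1/2-\theta}\rho(fg).$$
We claim that for some $\theta>0$,
$$\|M_\theta(\mu,\nu)\|\le(m')^\theta\quad\text{for all }\mu,\nu.\tag{17}$$

Jensen's inequality gives $\|M_0\|\le1$. Equality requires nonzero vectors with $\varphi(g)\rho(fg)=\psi(f)$ on the product of the two supports. These vectors lie in a single orbit of $G$, which has more than one point. So by Step 1, equality forces $H(\mu)+H(\nu)\le\log m_*$.

Choose $m_*<m''<m'$. On the compact set where $H(\mu)+H(\nu)\ge\log m''$ we have $\|M_0\|<1$. By continuity, $\|M_\theta\|\le1$ there for all small $\theta$. Off that set we use the Cauchy–Schwarz bound
$$\|M_\theta\|\le2^{\theta(H_{1-2\theta}(\mu)+H_{1-2\theta}(\nu))},$$
where $H_s$ is the Rényi entropy of order $s$. By Dini's theorem, $H_{1-2\theta}\to H$ uniformly as $\theta\to0$. This proves (17).

*Step 3: iteration.* We iterate along the two inputs in opposite directions. Related inductions appear in the fractal uncertainty principle [20] and in the XOR lemma of [21].

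Let $\mu_j$ be the law of $f_j$ given $f^{j-1}$, and let $\nu_j$ be the law of $g_j$ given $g_{j+1}^n$. For a unit vector $w_0$, put
$$w_j=\mathbb E\Big[w_0\,\rho(f_1g_1\cdots f_jg_j)\prod_{i\le j}\big(\mu_i(f_i)\nu_i(g_i)\big)^{-\theta}\ \Big|\ f^j,g_{j+1}^n\Big].$$
With $f^{j-1}$ and $g_{j+1}^n$ fixed, $w_{j-1}$ is a function of $g_j$ and $w_j$ is a function of $f_j$. They satisfy
$$\big(\sqrt{\mu_j(f)}\,w_j(f)\big)_f=\big(\sqrt{\nu_j(g)}\,w_{j-1}(g)\big)_g\;M_\theta(\mu_j,\nu_j).$$
By (17), $\mathbb E\|w_j\|^2\le(m')^{2\theta}\,\mathbb E\|w_{j-1}\|^2$. Since $\prod_{i\le n}\mu_i(f_i)\nu_i(g_i)=1/(|\mathcal X||\mathcal Y|)$, we obtain
$$\big\|\mathbb E\,\rho(f_1g_1\cdots f_ng_n)\big\|\le\Big(\frac{(m')^n}{|\mathcal X||\mathcal Y|}\Big)^\theta=2^{-\Omega(n)}.$$
There are finitely many $\rho$, so Fourier inversion completes the proof. ∎

Two values remain open. One is $c_3(0)$ for arbitrary ternary functions, which we have only placed between $2$ and $3.13$. The other is $c_q(\varepsilon)$ for $q\ge4$ and $0<\varepsilon<1/2$, where our proof shows a gap to Shannon capacity without estimating its size.
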